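\documentclass{amsart}
\usepackage{amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title[Mixed H\"older approximation by residual correction]
{A short proof of randomized mixed H\"older \\ function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marshall showed that $\sim \frac{1}{\varepsilon}(\log\frac{1}{\varepsilon})^d$
uniformly random samples suffice, with high probability, to recover an
$\alpha$-mixed H\"older function $f$ on $[0,1]^d$ with $L^2$ error
$\lesssim \varepsilon^\alpha(\log\frac{1}{\varepsilon})^{d-1/2}$. We give a
short proof from first principles, in which no linear system or random matrix
appears. It yields the stronger estimate
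$$
\|f-\tilde f\|_{L^\infty} \lesssim
\varepsilon^\alpha \left(\log\tfrac{1}{\varepsilon}\right)^{d-1}
$$
from the same number of samples and at the same order of computational cost.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction}
The mixed H\"older condition asks that differences taken in several variables at
once be small in each of those variables. For $f:[0,1]^d\to\mathbb{R}$ write
$$
(\delta_{i,h}f)(x)=f(x+he_i)-f(x),
$$
where $e_i$ is the $i$-th coordinate vector.

\begin{definition}\label{defmixed}
The function $f$ is \emph{$(c,\alpha)$-mixed H\"older} if, for every nonempty set
$S\subseteq\{1,\ldots,d\}$,
$$
\Big|\Big(\prod_{i\in S}\delta_{i,h_i}\Big)f(x)\Big|
\le c\prod_{i\in S}|h_i|^\alpha
$$
whenever $x$ and $x+\sum_{i\in S}h_ie_i$ lie in $[0,1]^d$.
\end{definition}

This is \cite[Definition 1.1]{Marshall} in different notation. We take
$0<\alpha\le1$, since only constants satisfy the condition when $\alpha>1$.

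\subsection{Motivation}\label{motivation}
Smolyak's method \cite{Smolyak} recovers such a function with uniform error
$\lesssim\varepsilon^\alpha(\log\frac1\varepsilon)^{d-1}$ from its values on a
sparse grid of $\sim\frac1\varepsilon(\log\frac1\varepsilon)^{d-1}$ points.
Marshall replaced the grid by random points, first for $d=2$ \cite{Marshall2d} and
then in general. His theorem \cite[Theorem 1.1]{Marshall} states that
$n\ge c_1\frac1\varepsilon(\log\frac1\varepsilon)^d$ independent uniform samples
yield an approximation $\tilde f$ with
\begin{equation}\label{old}
\|f-\tilde f\|_{L^2}\lesssim\varepsilon^\alpha(\log\tfrac1\varepsilon)^{d-1/2}
\quad\text{with probability at least } 1-\varepsilon^{c_1-2\alpha},
\end{equation}
where the constant depends on $c$, $c_1$ and $d$ alone. The proof starts from
Smolyak's combination formula, embeds the cube in a Euclidean space, checks that
the coordinates are uncorrelated, and carries the formula over to these
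coordinates by an iterative compression. It then invokes the theorem of Strohmer
and Vershynin \cite{SV} on the randomized Kaczmarz method, and separately bounds
the noise accumulated by that method.

A second route to \eqref{old} is least squares in a space of tensor Haar wavelets.
Here the difficulty is to show that a random Gram matrix is well conditioned.
Cohen, Davenport and Leviatan \cite{CDL} obtain this from the matrix Chernoff
inequality, whose usual proofs rest on the Golden--Thompson inequality or on Lieb's
concavity theorem, see \cite{Tropp}. Least squares on sparse grid and tensor wavelet
spaces is studied in \cite{Bohn,LPU}, and it already improves the power of the
logarithm in the $L^2$ estimate \eqref{old}.

We use a more naive procedure: estimate the Haar projection of the current residual
by a plain Monte Carlo average, add the estimate to the approximation, and repeat at
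the next scale with twice as many fresh points. This procedure is not new. It is
Krieg's refinement \cite{Krieg} of an algorithm of Wasilkowski and Wo\'zniakowski
\cite{WW07}, and it is related to Heinrich's multilevel Monte Carlo method
\cite{Heinrich}. The analysis in \cite{Krieg,WW07} bounds the mean square $L^2$
error, which by itself does not give the probability in \eqref{old}.

Our observation is that the problem becomes easier when the residual is measured in
$L^\infty$. That norm controls both the variance and the size of each Monte Carlo
term, so a scalar tail bound shows that the sampling error is at most a quarter of
the residual, again in $L^\infty$. The theorem then follows by induction on the
scale. A contraction of this kind, on fresh batches and in the maximum norm, is
familiar from the golfing scheme for matrix completion of Gross \cite{Gross} and
Recht \cite{Recht}.

\subsection{Main result}
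Throughout, $\log$ is the natural logarithm and $\|\cdot\|_{L^\infty}$ is the
supremum over $[0,1]^d$.

\begin{theorem}\label{thm1}
Fix $d\ge1$, $c_1>0$ and $0<\varepsilon\le\frac12$. Suppose that $f$ is
$(c,\alpha)$-mixed H\"older on $[0,1]^d$, and that $X_1,\ldots,X_n$ are independent
and uniformly distributed in $[0,1]^d$, with
$n\ge c_1\frac1\varepsilon(\log\frac1\varepsilon)^d$. Then, with probability at
least $1-\varepsilon^{c_1}$, the function $\tilde f$ built from the data
$(X_i,f(X_i))$ in \eqref{iteration} below satisfies
$$
\|f-\tilde f\|_{L^2}\le\|f-\tilde f\|_{L^\infty}
\le C\,c\,\varepsilon^\alpha(\log\tfrac1\varepsilon)^{d-1},
$$
where $C$ depends only on $c_1$ and $d$.
\end{theorem}

Since $\log\frac1\varepsilon\ge\log2$, this contains \eqref{old}. The range
$\varepsilon\le\frac12$ is implicit in \cite{Marshall}, where $\varepsilon=2^{-m}$
for a positive integer $m$.

\begin{remark}[Computational cost]\label{compcost}
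The operation counts of \cite[Remark 1.1]{Marshall} are preserved. Building
$\tilde f$ takes $\lesssim\frac1\varepsilon(\log\frac1\varepsilon)^{2d-1}$
operations. After that, a point value takes $\lesssim(\log\frac1\varepsilon)^{d-1}$
operations and the integral takes $\lesssim\frac1\varepsilon$. The construction is
linear in $f$ and uses neither $c$ nor $\alpha$.
\end{remark}

\begin{remark}[Uniform error]
On the basis of experiments, \cite[Remark 1.3]{Marshall} suggests that the power of
the logarithm in \eqref{old} might be lowered, and that a similar rate might hold in
$L^\infty$. Theorem \ref{thm1} achieves both, although for an estimator other than
the Kaczmarz iterate tested there. We are not aware of an earlier statement of the
uniform bound.
\end{remark}

\subsection{Organization}
Two classical estimates are proved in \S\ref{preliminaries}, the Monte Carlo step
is analyzed in \S\ref{sampling}, and the step is iterated in \S\ref{proofofmain}.
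We compare the argument with the earlier ones in \S\ref{discussion}. None of the
proofs relies on a cited result.

\section{Preliminaries}\label{preliminaries}

\subsection{Notation}
For $k\ge0$, partition $[0,1]$ into $2^k$ dyadic intervals of length $2^{-k}$, all
of the form $[a,b)$ except for the last, which is closed. Let $E_k$ be the operator
that replaces a function on $[0,1]$ by its average on each of these intervals. Put
$D_0=E_0$, and $D_k=E_k-E_{k-1}$ for $k\ge1$. The tensor Haar projection of level
$j\ge0$ on $[0,1]^d$ is
\begin{equation}\label{defP}
P_j=P_j^{(d)}:=\sum_{k_1+\cdots+k_d\le j}D_{k_1}\otimes\cdots\otimes D_{k_d},
\end{equation}
where all $k_i\ge0$ and the $i$-th factor acts on the $i$-th variable. From
$E_kE_l=E_{\min\{k,l\}}$ we get $D_k^2=D_k$, and $D_kD_l=0$ for $k\ne l$. Hence
\begin{equation}\label{nested}
P_jP_i=P_i\qquad\text{for } i\le j.
\end{equation}

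\subsection{Smolyak's estimate}
The next lemma is the Haar form of Smolyak's estimate \cite{Smolyak,Stromberg}. The
induction on the dimension is standard, compare \cite{WW95} and
\cite[\S2.2]{Marshall}.

\begin{lemma}\label{smolyak}
If $f$ is $(c,\alpha)$-mixed H\"older on $[0,1]^d$, then for all $j\ge0$,
$$
\|f-P_jf\|_{L^\infty}\le c\,2^{-\alpha j}(j+2)^{d-1}.
$$
\end{lemma}

\begin{proof}
Let $E_k$ and $D_k$ act on the last variable. Averaging in that variable over an
interval of length $2^{-j}$ changes $f$ by at most $c2^{-\alpha j}$. This settles
the case $d=1$, where $P_j=E_j$. For $d\ge2$, group the terms of \eqref{defP}
according to $k=k_d$ and use $E_j=D_0+\cdots+D_j$ to get
$$
f-P_j^{(d)}f=(f-E_jf)+\sum_{k=0}^j\big(\mathrm{Id}-P^{(d-1)}_{j-k}\big)D_kf,
$$
where $P^{(d-1)}_{j-k}$ acts on the first $d-1$ variables.

Fix $x_d$. The function $D_0f(\cdot,x_d)$ is the average of $f(\cdot,t)$ over
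$t\in[0,1]$. For $k\ge1$, let $I$ be the dyadic interval of length $2^{-k}$
containing $x_d$, and let $h=\pm2^{-k}$ be the shift from $I$ to its sibling. Then
$D_kf(\cdot,x_d)$ is the average of $\frac12(f(\cdot,t)-f(\cdot,t+h))$ over
$t\in I$. In both cases, Definition \ref{defmixed} shows that $D_kf(\cdot,x_d)$ is
$(c2^{-\alpha k},\alpha)$-mixed H\"older on $[0,1]^{d-1}$. By induction on $d$,
\[
\|f-P_jf\|_{L^\infty}
\le c2^{-\alpha j}+\sum_{k=0}^jc2^{-\alpha k}\,2^{-\alpha(j-k)}(j+2)^{d-2}
\le c2^{-\alpha j}(j+2)^{d-1}.\qedhere
\]
\end{proof}

\subsection{Bernstein's inequality}
We need only the following special case.

\begin{lemma}\label{bernstein}
Let $p>0$, and let $\bar Z$ be the mean of $M$ independent copies of a real random
variable $Z$ with $|Z|\le p$ and $\mathbb{E}Z^2\le p$. Then
$$
\mathbb{P}\big(|\bar Z-\mathbb{E}Z|>\tfrac14\big)\le2e^{-M/(64p)}.
$$
\end{lemma}

\begin{proof}
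Put $\lambda=1/(8p)$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have
$\mathbb{E}e^{\lambda Z}\le1+\lambda\mathbb{E}Z+\lambda^2p
\le e^{\lambda\mathbb{E}Z+\lambda^2p}$. Markov's inequality, applied to
$e^{\lambda M\bar Z}$, gives
$$
\mathbb{P}\big(\bar Z-\mathbb{E}Z>\tfrac14\big)
\le e^{M(\lambda^2p-\lambda/4)}=e^{-M/(64p)}.
$$
The same argument applies to $-Z$.
\end{proof}

\section{Sampling the projection}\label{sampling}

\subsection{Summary}
We write $P_jg$ as an integral, replace the integral by a sample mean, and show that
the resulting error is uniformly at most $\frac14\|g\|_{L^\infty}$ with high
probability.

\subsection{Definition of the sampled projection}
The integral kernel of $E_k$ equals $2^k$ when its two arguments lie in the same
dyadic interval of length $2^{-k}$, and equals $0$ otherwise. Consequently
$$
P_jg(x)=\int_{[0,1]^d}K_j(x,y)g(y)\,dy,
$$
where $K_j$ is symmetric and, in each argument, is constant on each of the $2^{dj}$
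dyadic cubes of side $2^{-j}$. Note that $K_0=1$. In terms of these step functions,
\eqref{nested} says that
\begin{equation}\label{reproduce}
\int_{[0,1]^d}K_j(x,z)K_i(z,y)\,dz=K_i(x,y)
\qquad\text{for all } x,y \text{ and all } i\le j.
\end{equation}

\begin{definition}
The \emph{sampled projection} of level $j$ at the points $Y_1,\ldots,Y_M$ is
$$
Q_jg(x):=\frac1M\sum_{i=1}^MK_j(x,Y_i)\,g(Y_i).
$$
\end{definition}

\subsection{Accuracy of the sampled projection}

\begin{lemma}\label{contraction}
Let $g$ be a fixed bounded measurable function on $[0,1]^d$, let $Y_1,\ldots,Y_M$
be independent and uniform in $[0,1]^d$, and let $p\ge2^j(j+1)^{d-1}$. Then
$$
\mathbb{P}\Big(\|P_jg-Q_jg\|_{L^\infty}>\tfrac14\|g\|_{L^\infty}\Big)
\le2^{dj+1}e^{-M/(64p)}.
$$
\end{lemma}

\begin{proof}
Carrying out the sum over $k_1$ in \eqref{defP} gives
\begin{equation}\label{summed}
P_j=\sum_{k_1+\cdots+k_d=j}E_{k_1}\otimes D_{k_2}\otimes\cdots\otimes D_{k_d}.
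\end{equation}
The kernels of $E_k$ and $D_k$ are at most $2^k$ in absolute value, and there are at
most $(j+1)^{d-1}$ terms, so $|K_j|\le p$. By symmetry and \eqref{reproduce},
$$
\int_{[0,1]^d}K_j(x,y)^2\,dy=K_j(x,x)\le p.
$$
We may assume that $\|g\|_{L^\infty}=1$. For fixed $x$, the variable
$Z=K_j(x,Y_1)g(Y_1)$ then satisfies $|Z|\le p$, $\mathbb{E}Z^2\le p$ and
$\mathbb{E}Z=P_jg(x)$, and $Q_jg(x)$ is the mean of $M$ independent copies of $Z$.
The function $P_jg-Q_jg$ is constant on each of the $2^{dj}$ dyadic cubes of side
$2^{-j}$. Apply Lemma \ref{bernstein} at one point of each cube and add the
probabilities.
\end{proof}

\section{Proof of main result}\label{proofofmain}

\subsection{Summary}
At level $j$ we add the sampled projection of the residual, computed from a fresh
batch of points. The inherited error shrinks by a factor $4$, while the target
accuracy shrinks only by a factor $2^\alpha\le2$. The error therefore keeps pace
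with Lemma \ref{smolyak}.

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
\emph{Construction.} Put
$$
L=\log\tfrac1\varepsilon,\qquad \ell=(5L)^{d-1},\qquad
N=\lceil128(c_1+d+2)\,\ell L\rceil,
$$
and let $m\ge0$ be the least integer with $2^{m+1}>\min\{1/\varepsilon,\,n/N\}$.
Then $2^m\le1/\varepsilon$, so $m+2\le3L/\log2\le5L$ and $(m+2)^{d-1}\le\ell$.

For $1\le j\le m$, let $Q_j$ be the sampled projection of level $j$ at the
$2^{j-1}N$ points $X_i$ with $2^{j-1}N<i\le2^jN$. These points are available,
because $2^mN\le n$ whenever $m\ge1$. Starting from a constant function, define
\begin{equation}\label{iteration}
f_0:=f(X_1),\qquad f_j:=f_{j-1}+Q_j(f-f_{j-1}),\qquad \tilde f:=f_m.
\end{equation}

\emph{Probability.} Write $r_j=f-f_j$. The residual $r_{j-1}$ is determined by the
points that precede the $j$-th batch. Condition on those points and apply Lemma
\ref{contraction} with $M=2^{j-1}N$ and $p=2^j\ell$. Summing over $j$, we find that
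\begin{equation}\label{good}
\|(P_j-Q_j)r_{j-1}\|_{L^\infty}\le\tfrac14\|r_{j-1}\|_{L^\infty}
\qquad\text{for all } 1\le j\le m,
\end{equation}
except with probability at most
$$
\sum_{j=1}^m2^{dj+1}e^{-N/(128\ell)}
\le4\cdot2^{dm}\,\varepsilon^{c_1+d+2}\le4\varepsilon^{c_1+2}\le\varepsilon^{c_1}.
$$

\emph{Error.} Assume \eqref{good}. We show by induction that
\begin{equation}\label{claim}
\|r_j\|_{L^\infty}\le2c\ell\,2^{-\alpha j}\qquad\text{for } 0\le j\le m.
\end{equation}
Changing one coordinate at a time gives
$\|r_0\|_{L^\infty}\le cd\le c2^{d-1}\le c\ell$. For $j\ge1$, the function $f_{j-1}$
is a linear combination of functions $K_i(\cdot,y)$ with $i<j$, so
$P_jf_{j-1}=f_{j-1}$ by \eqref{reproduce}. Therefore
$$
r_j=r_{j-1}-Q_jr_{j-1}=(f-P_jf)+(P_j-Q_j)r_{j-1}.
$$
By Lemma \ref{smolyak}, \eqref{good}, and $\alpha\le1$,
$$
\|r_j\|_{L^\infty}\le c\ell\,2^{-\alpha j}+\tfrac14\cdot2c\ell\,2^{-\alpha(j-1)}
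\le2c\ell\,2^{-\alpha j},
$$
which proves \eqref{claim}.

Finally, $N\le256(c_1+d+2)5^{d-1}L^d$ and $n\ge c_1L^d/\varepsilon$, so
$$
2^{-m}<2\max\{\varepsilon,N/n\}\le A\varepsilon,
\qquad\text{where } A:=512(c_1+d+2)5^{d-1}/c_1\ge2.
$$
Taking $j=m$ in \eqref{claim} gives
$\|f-\tilde f\|_{L^\infty}\le2A\,5^{d-1}c\,\varepsilon^\alpha L^{d-1}$.
\end{proof}

\subsection{Proof of computational cost}

\begin{proof}[Proof of Remark \ref{compcost}]
Each term of \eqref{summed} has a kernel of the form $\sum_\phi\phi(x)\phi(y)$,
where the sum runs over at most $2^j$ functions with disjoint supports. Each $\phi$
is the product of a normalized indicator of a dyadic interval in the first variable
and, in each other variable, a Haar function or the constant $1$. Let
$\mathcal{B}_j$ consist of these functions for all the terms, and store $f_j$ by its
coefficients with respect to $\mathcal{B}_j$.

At any point at most $\ell$ members of $\mathcal{B}_j$ are nonzero, and they are
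located by rounding the coordinates of the point. Thus evaluating $f_j$ at a point,
or adding a multiple of $K_j(\cdot,X_i)$, takes $\lesssim\ell$ operations. Halving
the interval in the first variable writes each member of $\mathcal{B}_{j-1}$ in terms
of two members of $\mathcal{B}_j$, so the change of level takes $\lesssim2^j\ell$
operations. The total for \eqref{iteration} is
$\lesssim2^mN\ell\lesssim\varepsilon^{-1}L^{2d-1}$. Only the $2^m\le1/\varepsilon$
members of $\mathcal{B}_m$ with $k_2=\cdots=k_d=0$ contribute to the integral of
$\tilde f$.
\end{proof}

\section{Discussion}\label{discussion}

The Kaczmarz and least squares arguments both treat the samples as a random linear
system, whose solution must be shown to be stable. The proof above asks less of the
samples. Each batch has to estimate finitely many integrals of a single function,
and that function is fixed before the batch is drawn. This is why Lemma
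\ref{bernstein} can take the place of the Strohmer--Vershynin theorem or the matrix
Chernoff inequality. On the deterministic side, working with the kernel of $P_j$
removes the need for the combination formula, the embedding, and the compression
procedure of \cite{Marshall}.

As in \cite{Marshall}, the exceptional event may depend on $f$, so we do not claim
that one sample serves all mixed H\"older functions at once. We have not optimized
the constants, and we do not claim that the powers of the logarithm are sharp.

\end{document}
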